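# Asymptotic Minimum Order of Stable Single-Functional Observers and Single-Input Stabilizers for Large Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order in the state dimension $n$, the minimum order $\nu_o$ of a stable observer for one linear functional and the minimum order $\nu_c$ of a stabilizing output-feedback controller for a plant with one input. The number $p$ of outputs is fixed. The input, output and functional matrices are Gaussian, possibly with very small variance. The state matrix has subexponentially conditioned eigenvectors and bounded, non-clustering eigenvalues, whose limiting distribution has a bounded density. Under these assumptions,
$$
\frac{\nu_o}{n}\to\frac1{p+1}+\frac{\kappa}{p(p+1)},\qquad \frac{\nu_c}{n}\to\frac{\kappa}{p}
$$
in probability. The constant $\kappa\in[0,1]$ is defined by an extremal problem for the logarithmic potential of the eigenvalue distribution. For the observer, $\kappa=0$ gives the algebraic lower bound and $\kappa=1$ gives Luenberger's order. The constant is evaluated for scaled and shifted Gaussian state matrices. In discrete time it is the limiting Kaplan–Yorke dimension per state. In continuous time it is twice the fraction of unstable eigenvalues, capped at one.

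## I. Introduction

A functional observer reconstructs a given linear combination of the state variables, and it can be much smaller than a state observer. How small it can be while remaining stable has been studied since the work of Luenberger [1]; see [2]–[5]. The parallel question for feedback asks for the smallest controller that stabilizes a given plant [6]–[9].

Consider the system
$$
\partial x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,
$$
where $\partial$ is the time derivative or the forward shift. There are $n$ states, $p$ outputs, one input and one functional. Let $\nu_o$ be the minimum order of a stable observer for $z$, and let $\nu_c$ be the minimum order of a stabilizing controller. For generic data,
$$
q_0=\Big\lfloor\frac n{p+1}\Big\rfloor\le\nu_o\le\Big\lceil\frac np\Big\rceil-1,
\qquad 0\le\nu_c\le\Big\lceil\frac np\Big\rceil-1. \tag{1}
$$
Here $q_0$ is the functional observability index of Fernando [10]. The upper bounds are due to Luenberger [1] and to Brasch and Pearson [6].

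Fernando [11] characterizes observer existence at each order by an algebraic and a spectral condition. For arbitrary pole assignment with a fixed augmented functional, the revised version of [11] finds the minimum by a rank recursion. When only stability is required, the characterization leaves a real-algebraic feasibility problem at every order.

The situation for controllers is similar. Generic orders for pole placement are well studied [6], [7], and stabilization bounds are known for particular classes of plants [8], [9]. Deciding whether $\nu_c=0$ is NP-hard when $p$ is allowed to grow [12]. These results do not say where in the ranges (1) the minimum lies for a typical system.

This paper answers that question for large systems with Gaussian $B,C,L$ and a state matrix satisfying the regularity conditions of Section II. The answer depends only on the limiting eigenvalue distribution $\mu$, through one number $\kappa(\mu)$.

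The contributions are as follows. First, both design problems are written as one interpolation problem, and sharp exponential bounds are proved for interpolation with random coefficients. Second, these bounds give a lower bound on the order that applies to all choices of stable poles at once. Third, a construction attains the lower bound up to $o(n)$. Finally, $\kappa$ is computed for Gaussian state matrices. For example, the smallest stabilizer of a large Gaussian single-loop plant in discrete time has order equal to the Kaplan–Yorke dimension [13] of its state matrix, up to $o(n)$.

Several tools come from elsewhere. Passing from polynomials to logarithmic potentials is standard in rational approximation [14]. The extremal problem defining $\kappa$ is related to partial balayage and quadrature domains [15]. The two cases in the proof of Theorem 2 follow the compressible–incompressible method for random matrices [16].

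## II. Notation and Problem Formulation

### A. Notation

The stability region $\mathbb S$ is the open left half-plane or the open unit disc, and $\overline{\mathbb S}$ is its closure in the Riemann sphere. A polynomial is *stable* if all its zeros lie in $\mathbb S$.

The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A=A_n$ are assumed distinct and are called *nodes*. The characteristic polynomial of $A$ is $\chi$. The matrix $V=(v_1,\dots,v_n)$ consists of unit eigenvectors, with conjugate vectors for conjugate nodes. For $T\subseteq\{1,\dots,n\}$ and $i\in T$, put
$$
\pi_T(s)=\prod_{l\in T}(s-\lambda_l),\qquad
\ell_{T,i}(s)=\prod_{l\in T\setminus\{i\}}\frac{s-\lambda_l}{\lambda_i-\lambda_l}.
$$
A sequence $T=T_n$ *has limit* $\tau$ if $n^{-1}\sum_{i\in T}\delta_{\lambda_i}\to\tau$ weakly.

Sets and measures are *symmetric* if they are invariant under conjugation. A vector $\xi\in\mathbb C^n$ is symmetric if $\xi_l=\bar\xi_i$ whenever $\lambda_l=\bar\lambda_i$. Such vectors form a real space of dimension $n$, with one complex coordinate for each conjugate pair and one real coordinate for each real node.

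Error terms $o(\cdot)$ may have either sign and are uniform in the indices. *With high probability* means with probability tending to one.

Let $\varrho$ bound all $|\lambda_i|$, and let $\mathbb B$ be a fixed open disc centred at $0$ with radius larger than $\varrho+1$. A finite measure $\tau$ on the sphere has mass $|\tau|$ and potential
$$
U^\tau(s)=\int\Big(\log|s-\zeta|-\log^+\frac{|\zeta|}{\varrho}\Big)\,d\tau(\zeta),
$$
where the integrand is $\log\varrho$ at $\zeta=\infty$. With $\Delta=\nabla^2/2\pi$, we have $\Delta U^\tau=\tau$ on $\mathbb C$.

We use four known facts.

**(P1)** A sequence of subharmonic functions $\varphi_n$ on a domain, locally uniformly bounded above, has a convergent subsequence. It converges either in $L^1_{\rm loc}$ to a subharmonic $\varphi$, or locally uniformly to $\varphi\equiv-\infty$. Along it,
$$\limsup_n\max_K(\varphi_n-f)\le\max_K(\varphi-f)$$
for compact $K$ and continuous $f$ [17, Section 3.2]. Weak convergence of measures on the sphere implies $L^1_{\rm loc}$ convergence of their potentials. A subharmonic function on $\mathbb C$ bounded above by $\theta\log^+|s|+O(1)$ equals a constant plus $U^\tau$, where $|\tau|=\theta$ and $\tau$ may have an atom at infinity.

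**(P2)** If $\Delta\varphi$ is a locally finite signed measure, its absolutely continuous part vanishes almost everywhere on $\{\varphi=0\}$ [18, Theorem 1.1].

**(P3)** If $\varphi_1\le\varphi_2$ are subharmonic, then $\Delta\varphi_1\le\Delta\varphi_2$ on $\{\varphi_1=\varphi_2>-\infty\}$. This is the theorem of de la Vallée Poussin and Grishin; see [19].

**(P4)** Let $t>0$. Let $\Psi:\mathbb C\to(-\infty,\infty]$ be lower semicontinuous and finite almost everywhere, with $\Psi(s)-t\log|s|\to\infty$ as $s\to\infty$. There is a unique compactly supported measure $\gamma$ of mass $t$ and finite energy with the following property. For some constant $c$, we have $U^\gamma+c\le\Psi$ outside a polar set and $U^\gamma+c\ge\Psi$ on $\operatorname{supp}\gamma$ [14, Theorems I.1.3 and I.3.3].

We also use that an inequality between subharmonic functions holds everywhere if it holds almost everywhere.

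### B. Problem Formulation

A stable functional observer of order $q$ is a real system
$$\partial w=Nw+Jy+XBu,\qquad \hat z=Fw+Ey,$$
with $w\in\mathbb R^q$, such that
$$
XA=NX+JC,\qquad L=FX+EC,\qquad \operatorname{eig}(N)\subset\mathbb S. \tag{2}
$$
The least such $q$ is $\nu_o$. This is the detectability formulation of [4], [11], with $X$ as the augmented functional.

A controller of order $q$ is a real system $\partial w=Nw+Jy$, $u=Fw+Ey$ with $w\in\mathbb R^q$. The least $q$ for which all closed-loop eigenvalues can be placed in $\mathbb S$ is $\nu_c$.

We fix $p\ge1$ and let $n\to\infty$. The real matrices $A_n$ are deterministic and satisfy the following conditions.

- **(R1)** The nodes are uniformly bounded, and $\{1,\dots,n\}$ has a limit $\mu$ with bounded density with respect to area.
- **(R2)** $\|V^{-1}\|=e^{o(n)}$.
- **(R3)** The nodes do not cluster:
$$
\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \max_i\ \frac1n\sum_{l\ne i}\log^+\frac{t}{|\lambda_i-\lambda_l|}=0 .
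$$

The remaining data are random.

- **(G)** The entries of $B,C,L$ are independent real Gaussian variables. Their means have modulus at most $e^{o(n)}$, and their common standard deviation is $e^{o(n)}$.

Thus (G) covers arbitrary matrices with bounded entries, perturbed by noise of size $n^{-c}$ for any fixed $c$. Section VII verifies (R1)–(R3) for Gaussian $A$. The objective is to find the limits of $\nu_o/n$ and $\nu_c/n$.

## III. Interpolation Form of the Two Problems

### A. Reduction to the Nodes

Write $a=0$ for the observer problem and $a=1$ for the controller problem. Let $C_j$ be the rows of $C$, and put
$$
\beta=V^{-1}B,\qquad g_{ij}=C_jv_i\quad(1\le j\le p),\qquad
g_{i0}=\begin{cases}Lv_i,&a=0,\\-1/\beta_i,&a=1.\end{cases}
$$
Almost surely no $\beta_i$ vanishes. The next statement is the modal form of classical polynomial conditions [1], [5], [6].

**Theorem 1 (Interpolation form).** *Problem $a$ has a solution of order $q$ if and only if there are a stable real polynomial $f_0$ of degree $q+an$ and real polynomials $f_1,\dots,f_p$ of degree at most $q$ such that*
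$$
g_{i0}f_0(\lambda_i)+\chi'(\lambda_i)^a\sum_{j=1}^pg_{ij}f_j(\lambda_i)=0,\qquad 1\le i\le n. \tag{I}
$$

*Proof.* For $a=0$, condition (I) means $Lf_0(A)+\sum_jC_jf_j(A)=0$. Given (2), the rows of $XA^l-N^lX$ are combinations of the rows of $C,\dots,CA^{l-1}$. The Cayley–Hamilton theorem then gives (I) with $f_0=\det(sI-N)$.

Conversely, normalize $f_0=s^q+\sum_{l<q}c_ls^l$. By (I), there are rows $E,J_l$ with
$$(L-EC)f_0(A)=\sum_{l<q}J_lCA^l.$$
Define $X_1=L-EC$ and $X_{l+1}=X_lA+c_{q-l}X_1-J_{q-l}C$. Then $X_{q+1}=0$. The rows $X_1,\dots,X_q$ therefore satisfy (2), with $N$ a companion matrix of $f_0$.

For $a=1$, a controller has transfer row $-(f_1,\dots,f_p)/d$, where $d=\det(sI-N)$. Its closed-loop characteristic polynomial is
$$
f_0=\chi\cdot\Big(d+\sum_{j=1}^pf_j\sum_{i=1}^n\frac{\beta_ig_{ij}}{s-\lambda_i}\Big). \tag{3}
$$
Evaluation at the nodes gives (I). Conversely, (I) shows that the function $d$ defined by (3) is a polynomial, and its degree is $q$. The observer canonical realization of $-(f_1,\dots,f_p)/d$ is the required controller. ∎

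### B. Estimates at the Nodes

**Lemma 1 (Node polynomials).** *Let $T$ have limit $\tau$.*

*(a) On $\mathbb B$ we have $|\pi_T|\le e^{nU^\tau+o(n)}$, with equality on sets at a fixed positive distance from the nodes of $T$. Moreover, $|\pi_T'(\lambda_i)|=e^{nU^\tau(\lambda_i)+o(n)}$ for $i\in T$.*

*(b) For each $\eta>0$ there is $\varepsilon>0$ such that, for large $n$,*
$$
|\ell_{T\cup S,i}(s)|\le e^{n(U^\tau(s)-U^\tau(\lambda_i)+\eta)}
$$
*whenever $|S|\le\varepsilon n$, $i\in T\cup S$ and $s\in\mathbb B$. For $S=\varnothing$, one may replace $\eta$ by $o(1)$.*

*(c) If $T$ is symmetric and $\tau$ is a finite sum of symmetric measures $\tau_j$, then $T$ can be partitioned into symmetric sets with limits $\tau_j$.*

*Proof.* Write
$$\log|s-\zeta|=\log\max(|s-\zeta|,t)-\log^+\frac t{|s-\zeta|}.$$
For fixed $t$, the normalized sum of the first term over the nodes of $T$ converges uniformly in $s\in\mathbb B$. Its limit is $U^\tau+O(t^2)$, because $\tau\le\mu$. Adding or deleting $\varepsilon n$ nodes changes this sum by $O_t(\varepsilon)$.

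The second term can be dropped in upper bounds. It vanishes at distance at least $t$ from the nodes, and (R3) controls it at a node. Choosing first $t$ and then $\varepsilon$ proves (a) and (b).

For (c), take a symmetric grid of squares. In each square of the upper half-plane, distribute the nodes in proportion to the masses of the $\tau_j$, and treat their conjugates likewise. Assign the $o(n)$ real nodes arbitrarily, and let the mesh decrease slowly with $n$. ∎

**Lemma 2 (Distribution of the coefficients).** *There is an event $\mathcal E$ of high probability on which $|g_{ij}|=e^{o(n)}$ for all $i,j$. The law of $g$ restricted to $\mathcal E$ has density at most $e^{o(n^2)}$ on the space of arrays with symmetric columns.*

*Proof.* The $v_i$ have norm one, and the rows of $V^{-1}$ have norms between $1$ and $e^{o(n)}$. Gaussian tail and small-ball estimates, with a union bound, give the first assertion.

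The original Gaussian entries have joint density at most $e^{o(n^2)}$. Since $\|V^{-1}\|^{-n}\le|\det V|\le1$, passing to modal coordinates changes the density by a factor $e^{o(n^2)}$. The same holds on $\mathcal E$ for the inversion of the $\beta_i$. ∎

### C. Solvability with Exponential Bounds

Let $\mathcal J$ be $\{1,\dots,p\}$ or $\{0,\dots,p\}$. Partition the nodes into deterministic symmetric sets $T_j$ with limits $\tau_j$, $j\in\mathcal J$. Let $w_{ij}$ be deterministic weights with symmetric columns such that
$$
|w_{ij}|\le e^{-nU^{\tau_j}(\lambda_i)+o(n)},\quad\text{with equality if } j=1\text{ or } i\in T_j. \tag{4}
$$

**Theorem 2 (Interpolation with random coefficients).** *Fix $\eta>0$. With high probability, for every symmetric $b$ with $\|b\|_\infty\le1$ there are real polynomials $P_j$ such that*
$$
\sum_{j\in\mathcal J}g_{ij}w_{ij}P_j(\lambda_i)=b_i\quad(1\le i\le n),\qquad
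|P_j|\le e^{n(U^{\tau_j}+\eta)}\ \text{ on }\mathbb B .
$$
*Moreover, $\deg P_1\le|T_1|+\eta n$, and $\deg P_j<|T_j|$ for $j\ne1$.*

*Proof.* It suffices to obtain the bounds with $7\eta$ in place of $\eta$. Take $\varepsilon\le\eta$ from Lemma 1(b) for $T_1$, and put $\delta=e^{-5\eta n}$.

*Step 1: duality.* A *test* is a triple $(j,T,i)$ with $i\in T$, of one of two kinds. In a *basic* test, $T=T_j$. In an *extra* test, $j=1$ and $T=T_1\cup S$, where $S$ is symmetric and $|S|\le\varepsilon n$. The value of a test at a symmetric vector $\xi$ is
$$
\Lambda(\xi)=\sum_{l=1}^n\xi_lg_{lj}w_{lj}\frac{\ell_{T,i}(\lambda_l)}{w_{ij}}
=\xi_ig_{ij}+\sum_{l\notin T}c_l\,\xi_lg_{lj}. \tag{5}
$$
The coefficients $c_l$ are deterministic. By (4) and Lemma 1(b), they are bounded by $e^{o(n)}$ for basic tests and by $e^{\eta n+o(n)}$ for extra tests.

We claim that, with high probability, every symmetric $\xi$ with $\|\xi\|_\infty=1$ has a test with $|\Lambda(\xi)|\ge\delta$.

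Assume the claim. The polynomial $2n\delta^{-1}\ell_{T,i}/w_{ij}$ satisfies the required degree and size bounds. So do the two real polynomials formed from the real and imaginary parts of its coefficients. Hence some attainable right-hand side $b'$ has $\sum_i\xi_ib_i'\ge n$.

The attainable vectors form a compact convex set. Since $\sum_i\xi_ib_i\le n$, no $\xi$ strictly separates this set from $b$. Thus $b$ is attainable.

*Step 2: few large entries outside $T_1$.* Work on $\mathcal E$, and suppose that all tests at some $\xi$ have modulus less than $\delta$. Put
$$
S_\xi=\{i\notin T_1:|\xi_i|>e^{-2\eta n}\}.
$$
If $|S_\xi|\le\varepsilon n$, use the test $(1,T_1\cup S_\xi,i)$ at an index with $|\xi_i|=1$. The first term in (5) has modulus $e^{o(n)}$, and the remaining sum is at most $e^{-\eta n+o(n)}$. This is a contradiction.

Therefore $S_\xi$ contains a symmetric set $S$ with $\varepsilon n-2\le|S|\le\varepsilon n$.

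*Step 3: a volume estimate.* Round $\xi$ to a symmetric $\xi'$ with entries in $\delta\mathbb Z[\mathrm i]$ and $\|\xi-\xi'\|_\infty\le\delta$. At $\xi'$, the basic tests are bounded by $\delta e^{o(n)}$. The tests $(1,T_1\cup S,i)$ with $i\in S$ are bounded by $\delta e^{\eta n+o(n)}$. Fix $(\xi',S)$. We bound the volume of the arrays $g$ in $\mathcal E$ that satisfy these inequalities.

Call $g_{ij}$ a basic variable if $i\in T_j$. By (5), each basic test contains exactly one basic variable. Once the other variables are fixed, $g_{ij}$ is confined to a set of diameter at most
$$e^{o(n)}\big/(1+|\xi_i'|/\delta).$$

The selected extra tests contain no basic variable. Once the $g_{l1}$ with $l\notin T_1\cup S$ are fixed, they confine each $g_{i1}$, $i\in S$, to a set of diameter at most
$$\delta e^{\eta n+o(n)}/|\xi'_i|\le e^{-2\eta n+o(n)}.$$

All remaining variables are bounded by $e^{o(n)}$. Integrate first over the basic variables and then over the $g_{i1}$, $i\in S$. The volume is at most
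$$
e^{o(n^2)}\,e^{-2\eta n|S|}\prod_{i=1}^n\big(1+|\xi_i'|/\delta\big)^{-1}.
$$
Here a conjugate pair contributes two factors, which together bound the area available to one complex variable.

Now sum over $\xi'$. A conjugate pair contributes $\sum(1+|m|)^{-2}$ over Gaussian integers $|m|\le2/\delta$. A real node contributes $\sum(1+|m|)^{-1}$ over integers in the same range. Both sums are $O(n)$. There are at most $2^n$ sets $S$. By Lemma 2, the claim fails on $\mathcal E$ with probability at most $e^{-2\eta\varepsilon n^2+o(n^2)}$. ∎

## IV. The Screening Number

**Definition 1 (Screened measures).** A symmetric measure $\gamma\le\mu|_{\mathbb S}$ is *screened* if there are a symmetric measure $\sigma$ on $\overline{\mathbb S}$, with $|\sigma|=1-|\gamma|$, and a constant $c$ such that
$$
\phi:=c+U^{\mu-\gamma}-U^\sigma\ge0\ \text{ on }\mathbb C,\qquad \phi=0\ \text{ on }\operatorname{supp}\gamma. \tag{6}
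$$
The *screening number* is
$$
\kappa=\kappa(\mu)=1-\sup\{|\gamma|:\gamma\text{ is screened}\}.
$$

Condition (6) says that the eigenvalues in $\mu-\gamma$, which include the unstable ones, can be replaced by a stable distribution $\sigma$. Up to a constant, the replacement preserves the potential on $\operatorname{supp}\gamma$ and raises it nowhere.

The zero measure is screened, so $\mu(\mathbb C\setminus\mathbb S)\le\kappa\le1$. If $\mu(\mathbb S)=1$, then $\mu$ is screened and $\kappa=0$.

If $\gamma$ is screened, so is every symmetric $\gamma'\le\gamma$: replace $\sigma$ by $\sigma+\gamma-\gamma'$. The supremum may therefore be restricted to measures with compact support in $\mathbb S$.

An arbitrary design will lead to (6) with an additional positive measure. The next result removes it.

**Theorem 3 (Removal of an additional measure).** *Let $\gamma_0,e,\sigma$ be symmetric finite measures on the sphere. Suppose that $\gamma_0\le\mu|_{\mathbb S}$, that $\sigma$ is carried by $\overline{\mathbb S}$, and that $|\sigma|=1-|\gamma_0|+|e|$. If*
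$$
U^\sigma\le c+U^{\mu-\gamma_0}+U^e\ \text{ on }\mathbb C, \tag{7}
$$
*with equality $\gamma_0$-almost everywhere, then $\kappa\le1-|\gamma_0|+|e|$.*

*Proof.* We may assume that $t_0:=|\gamma_0|-|e|=1-|\sigma|$ is positive. Put $\Psi=c+U^\mu-U^\sigma$. This function is lower semicontinuous and is at least $t_0\log|s|-O(1)$ near infinity.

For $0<t<t_0$, (P4) gives a measure $\gamma_t$ of mass $t$ and a constant $c_t$. By uniqueness, $\gamma_t$ is symmetric. The inequality $U^{\gamma_t}+c_t+U^\sigma\le c+U^\mu$ holds almost everywhere, hence everywhere. Thus
$$
U^{\gamma_t}+c_t\le\Psi,\quad\text{with equality on }\operatorname{supp}\gamma_t. \tag{8}
$$

Let $\varphi_1=U^{\gamma_t}+c_t+U^e$ and $\varphi_2=\max(\varphi_1,U^{\gamma_0})$. By (8) and the equality in (7), $\varphi_2=U^{\gamma_0}$ holds $\gamma_0$-almost everywhere. Hence $\Delta\varphi_2\ge\gamma_0$ by (P2).

Since $t+|e|\le|\gamma_0|$, the growth of $\varphi_2$ shows that $\Delta\varphi_2$ has mass at most $|\gamma_0|$. So $\varphi_2-U^{\gamma_0}$ is a nonnegative harmonic function with a zero. It vanishes, and $\varphi_1\le U^{\gamma_0}$ everywhere.

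On $\operatorname{supp}\gamma_t$, relations (7) and (8) give $U^{\gamma_0}\le\Psi+U^e=\varphi_1$. The two functions therefore agree there, and (P3) yields $\gamma_t\le\gamma_0$.

Let $t\uparrow t_0$ along a sequence for which $\gamma_t$ converges weakly to some $\gamma\le\gamma_0$. The densities are bounded, so the potentials converge locally uniformly. The constants
$$c_t=\min_{\operatorname{supp}\mu}(\Psi-U^{\gamma_t})$$
then converge as well. The inequality in (8) passes to the limit. Equality on $\operatorname{supp}\gamma$ follows from the lower semicontinuity of $\Psi$. Hence $\gamma$ is screened and has mass $t_0$. ∎

## V. Lower Bound on the Order

To treat both problems together, put
$$
k=\frac{1-a}{p+1},\qquad h=a+\frac1p,\qquad \theta^*=k+\Big(\frac1p-k\Big)\kappa .
$$

**Lemma 3 (Local cost of interpolation).** *Let $\mathcal J$ be as in Theorem 2, and put $m=|\mathcal J|$. There are events $\mathcal E'_n\subseteq\mathcal E$ of high probability with the following property. Choose outcomes in $\mathcal E_n'$ along any subsequence. Let $F=(F_j)_{j\in\mathcal J}$ be polynomial vectors such that $\sum_jg_{ij}F_j(\lambda_i)=0$ at all nodes in a fixed open disc $D\subseteq\mathbb B$. If $n^{-1}\log\|F\|\to\varphi$ in $L^1_{\rm loc}(D)$, then $\Delta\varphi\ge\mu/m$ on $D$.*

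*Proof.* Fix a real $s_0\in\mathbb B$ with $s_0\ge\varrho+1$. Apply Theorem 2 with
$$\tau_j=\mu/m,\qquad w_{ij}=(\lambda_i-s_0)e^{-nU^\mu(\lambda_i)/m}.$$
For each $l\in\mathcal J$, use the right-hand side $-g_{il}\pi_{T_1}(\lambda_i)e^{-nU^\mu(\lambda_i)/m}$, which is bounded by $e^{o(n)}$. Let $\eta$ decrease slowly to zero, and let $\mathcal E'_n$ be the part of $\mathcal E$ on which the solutions $(P_{jl})_j$ exist.

Define the polynomial matrix
$$\Phi=\pi_{T_1}I+(s-s_0)(P_{jl}).$$
The nonzero row $(g_{ij})_{j\in\mathcal J}$ annihilates $\Phi(\lambda_i)$ for every $i$, and
$$
\|\Phi\|\le e^{nU^\mu/m+o(n)}\ \text{ on }\mathbb B,\qquad |\det\Phi(s_0)|=e^{nU^\mu(s_0)+o(n)} .
$$

In particular, $\chi$ divides $\det\Phi$. Let $\omega$ be a subsequential limit of $n^{-1}\log|\det\Phi|$. By (P1), $\omega(s_0)\ge U^\mu(s_0)$. Also, $\omega-U^\mu$ is subharmonic and nonpositive on $\mathbb B$. The maximum principle gives $\omega=U^\mu$.

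Put $Y=\operatorname{adj}(\Phi)F$. By Cramer's rule, $Y$ vanishes at every node in $D$. We have
$$
\frac{|\det\Phi|\,\|F\|}{\|\Phi\|}\le\|Y\|\le\|\Phi\|^{m-1}\|F\| .
$$
It follows that $n^{-1}\log\|Y/\chi\|\to\varphi-U^\mu/m$ in $L^1_{\rm loc}(D)$. The vector $Y/\chi$ is holomorphic in $D$, so this limit is subharmonic. ∎

**Theorem 4 (Lower bound).** *For each $\theta<\theta^*$, with high probability problem $a$ has no solution of order at most $\theta n$.*

*Proof.* Suppose otherwise. Along a subsequence, choose outcomes that lie in the events of Lemma 3 for both sets $\mathcal J$ and admit solutions of (I) with $q\le\theta n$. We pass to further subsequences freely. After decreasing $\theta$, we may assume that $q/n\to\theta$.

*Step 1: limiting potentials.* Put $d=f_0$ if $a=0$, and define $d$ by (3) if $a=1$. Normalize so that the maximum of $\|(d,f_1,\dots,f_p)\|$ on the unit circle is one. By (P1),
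$$
\tfrac1n\log\|(d,f_1,\dots,f_p)\|\to\varphi=c_1+U^{\tau_\varphi},\qquad|\tau_\varphi|=\theta .
$$

Let $\psi$ and $\varphi^*$ be the limits of $n^{-1}\log|f_0|$ and $n^{-1}\log\|(f_1,\dots,f_p)\|$. Either may be identically $-\infty$. If $\psi\not\equiv-\infty$, then $\psi=c_2+U^{\tau_\psi}$, where $\tau_\psi$ is the limiting zero distribution of $f_0$. It has mass $\theta+a$ and is carried by $\overline{\mathbb S}$.

Put $\tilde\psi=\psi-aU^\mu$. Then
$$
\varphi=\max(\varphi^*,\tilde\psi)\quad\text{almost everywhere}. \tag{9}
$$
For $a=0$ this is immediate. For $a=1$, identity (3) gives
$$|f_0/\chi-d|\le e^{o(n)}\|(f_1,\dots,f_p)\|$$
outside the discs of radius $1/n$ about the nodes. Their total area tends to zero, so (9) follows. Let $K=\{\varphi=\tilde\psi>-\infty\}$.

*Step 2: the complement of $K$.* Fix a rational $t$ and a point of the open set $\mathbb B\cap\{\tilde\psi<t\}$. Choose $\eta>0$ and a disc $D$ about this point such that $\overline D\subset\mathbb B$ and $\tilde\psi<t-2\eta$ on $\overline D$. Shrink $D$ until it contains at most $\varepsilon n$ nodes for large $n$, where $\varepsilon$ comes from Lemma 1(b) with $T=\varnothing$.

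By (I), (P1) and Lemma 1(a), the numbers
$$
r_i=g_{i1}^{-1}\sum_{j=1}^pg_{ij}f_j(\lambda_i),\qquad\lambda_i\in D,
$$
are bounded by $e^{n(t-2\eta)+o(n)}$. Their Lagrange interpolant $\ell$ therefore satisfies $|\ell|\le e^{nt}$ on $\mathbb B$ for large $n$. The vector $F=(f_1-\ell,f_2,\dots,f_p)$ satisfies the equations of Lemma 3 in $D$, with $m=p$.

On $D\cap\{\varphi>t\}$, relation (9) gives $\varphi=\varphi^*>t$ almost everywhere. Hence $n^{-1}\log\|F\|\to\varphi$ in measure on this set. If the set has positive area, a subsequence of $n^{-1}\log\|F\|$ converges in $L^1_{\rm loc}(D)$. Lemma 3 and (P2) then give $\Delta\varphi\ge\mu/p$ on the set. Using countably many discs and all rational $t$, we obtain
$$
\tau_\varphi\ge\mu/p\quad\text{on }K^c .
$$
If $\psi\equiv-\infty$, this gives $\theta\ge1/p\ge\theta^*$, a contradiction.

*Step 3: the set $K$.* We have $\tau_\varphi\ge k\mu$. This is trivial for $a=1$. For $a=0$ it is Lemma 3 applied to $(f_0,\dots,f_p)$.

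By (P2), the absolutely continuous parts of $\tau_\psi$ and $\tau_\varphi+a\mu$ agree on $K$. With $\gamma_0=\mu|_K$, it follows that $\tau_\psi\ge(a+k)\gamma_0$. Since $a+k>0$ and $\mu(\partial\mathbb S)=0$, we get $\gamma_0\le\mu|_{\mathbb S}$.

*Step 4: comparison with $\kappa$.* By Steps 2 and 3, there are positive symmetric measures $e,\sigma$, with $\sigma$ carried by $\overline{\mathbb S}$, such that
$$
\tau_\varphi=k\gamma_0+\frac{\mu-\gamma_0}{p}+he,\qquad \tau_\psi=(a+k)\gamma_0+h\sigma .
$$
Then
$$\tau_\varphi+a\mu-\tau_\psi=h(\mu-\gamma_0+e-\sigma).$$
The left side has total mass zero, so $|\sigma|=1-|\gamma_0|+|e|$. The inequality $\psi\le\varphi+aU^\mu$ is (7), and equality holds on $K$.

Since $h\ge1/p-k>0$, Theorem 3 gives
$$
\theta=k+\Big(\frac1p-k\Big)(1-|\gamma_0|)+h|e|\ \ge\ k+\Big(\frac1p-k\Big)\kappa=\theta^*.
$$
This is a contradiction. ∎

## VI. Attainment and the Minimum-Order Law

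### A. Construction

Let $\gamma$ be screened, with compact support in $\mathbb S$. Choose a real polynomial $W$ of degree one and a number $\alpha>1$ such that
$$
\operatorname{supp}\gamma\subset\{|W|<1\},\qquad\{|W|\le\alpha\}\subset\mathbb S .
$$
Enlarge $\mathbb B$ to contain the latter disc. Define
$$
\tau_0=(a+k)\gamma,\qquad\tau_1=\dots=\tau_p=k\gamma+\frac{\mu-\gamma}{p}.
$$
These measures sum to $\mu$, and
$$
a\mu+\tau_1=\tau_0+h(\mu-\gamma). \tag{10}
$$

**Lemma 4 (Stable factor).** *There are deterministic stable real polynomials $R$ of degree $nh(1-|\gamma|)+o(n)$, and symmetric sets $T_0$ of nodes in $\{|W|<1\}$ with limit $\tau_0$, such that*
$$
|R(\lambda_i)|\le e^{nhU^{\mu-\gamma}(\lambda_i)+o(n)}\quad\text{for all }i,
$$
*with equality for $i\in T_0$.*

*Proof.* Approximate the measure $\sigma$ in (6) weakly by symmetric measures $\sigma_l$ of the same mass, each with bounded density and compact support in $\mathbb S$. The continuous functions
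$$\phi_l=c+U^{\mu-\gamma}-U^{\sigma_l}$$
converge to $\phi$ in $L^1_{\rm loc}$, hence to zero in $\gamma$-measure. Together with (P1), this gives numbers $\eta_l\to0$ with two properties. We have $\phi_l\ge-\eta_l$ on $\mathbb B$, and the open set $O_l=\{|W|<1,\ \phi_l<\eta_l\}$ carries all but $\eta_l$ of $\gamma$.

Fix $l$. By Lemma 1(c), there is a symmetric set of nodes with limit $\tau_0|_{O_l}$. Discard its $o(n)$ members outside $O_l$, and call the result $T_0$.

Take a symmetric square lattice of mesh $\epsilon_l/\sqrt n$, and delete the points within one third of a mesh of a node. Each node removes at most one point. Both $\mu$ and $\sigma_l$ have bounded density. For small $\epsilon_l$, enough points therefore remain to select a symmetric set with limiting distribution $h\sigma_l$, inside a fixed compact subset of $\mathbb S$.

Let $R$ have these points as its zeros. Their distances to any node satisfy the analogue of (R3), by the lattice spacing and the deletion. After multiplying $R$ by a constant, the proof of Lemma 1(a) gives
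$$
\tfrac1n\log|R(\lambda_i)|=h\big(U^{\mu-\gamma}-\phi_l\big)(\lambda_i)+o(1).
$$
Letting $l$ tend to infinity slowly with $n$ completes the proof. ∎

**Theorem 5 (Attainment).** *For each $\theta>\theta^*$, with high probability problem $a$ has a solution of order at most $\theta n$.*

*Proof.* Note that $|\tau_1|=k+(1/p-k)(1-|\gamma|)$. Choose $\gamma$ and $\epsilon>0$ with $|\tau_1|+3\epsilon<\theta$. Take $R$ and $T_0$ from Lemma 4, and partition the other nodes into symmetric sets $T_1,\dots,T_p$ with limit $\tau_1$.

Put $M=\sup_{\mathbb B}|W|$, and choose $0<\eta<\epsilon$ so that
$$
\eta+2\eta\log M<\epsilon\log\alpha. \tag{11}
$$
Let $m_1=\lceil\epsilon n\rceil$ and $m_2=\lceil2\eta n\rceil$. Choose $t\in[1,2]$ at distance at least $1/(4n)$ from all the numbers $W(\lambda_i)^{m_1}$, and put $Q=W^{m_1}-t$. Then
$$
|Q(\lambda_i)|=e^{o(n)}\max(1,|W(\lambda_i)|)^{m_1}. \tag{12}
$$

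We seek a solution of (I) of the form
$$
f_0=R\,\big(W^{m_1+m_2}\pi_{T_0}+P_0\big),\qquad f_j=QP_j\quad(1\le j\le p).
$$
Divide the $i$th equation by $Z_i=|Q(\lambda_i)|\exp\big(nU^{a\mu+\tau_1}(\lambda_i)\big)$. This gives the system of Theorem 2, with
$$
w_{i0}=\frac{R(\lambda_i)}{Z_i},\qquad w_{ij}=\frac{\chi'(\lambda_i)^aQ(\lambda_i)}{Z_i}\quad(j\ge1),
$$
$$
b_i=-g_{i0}w_{i0}W(\lambda_i)^{m_1+m_2}\pi_{T_0}(\lambda_i).
$$
Lemmas 1 and 4, together with (10) and (12), verify (4). On $\mathcal E$ they also give $\|b\|_\infty\le M^{m_2}e^{o(n)}$. With high probability, there is therefore a solution with
$$|P_0|\le M^{m_2}e^{n(U^{\tau_0}+\eta)+o(n)}\quad\text{on }\mathbb B.$$

On the circle $|W|=\alpha$, Lemma 1(a) and (11) give
$$
\frac{|P_0|}{|W^{m_1+m_2}\pi_{T_0}|}\le e^{n(\eta+2\eta\log M-\epsilon\log\alpha)+o(n)}<1 .
$$
Since $\deg P_0<|T_0|$, Rouché's theorem places all zeros of $W^{m_1+m_2}\pi_{T_0}+P_0$ inside this circle. Hence $f_0$ is stable.

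Put $q=\deg f_0-an$. By (10) and the degree bounds of Theorem 2,
$$
q=n(|\tau_1|+\epsilon+2\eta)+o(n),\qquad \deg f_j\le n(|\tau_1|+\epsilon+\eta)+o(n)\quad(j\ge1).
$$
Thus $\deg f_j\le q\le\theta n$ for large $n$, and Theorem 1 applies. ∎

### B. The Minimum Orders

Theorems 4 and 5 give the main result.

**Theorem 6 (Minimum-order law).** *Fix $p$, and assume (R1)–(R3) and (G). For one functional and one input, in continuous or discrete time,*
$$
\frac{\nu_o}{n}\to\frac1{p+1}+\frac{\kappa(\mu)}{p(p+1)},\qquad\frac{\nu_c}{n}\to\frac{\kappa(\mu)}{p}
$$
*in probability.*

**Corollary 1 (Observer order from controller order).** *Under the same assumptions, in probability,*
$$
(p+1)\nu_o=n+\nu_c+o(n).
$$
*Moreover, $\nu_o=q_0+o(n)$ if and only if the fraction of eigenvalues outside $\mathbb S$ tends to zero.*

**Remark 1.** Once $\gamma$ is chosen, the polynomials $R,W,Q$ and the sets $T_j$ depend only on the spectrum of $A$. The matrices $B,C,L$ enter through $n$ linear equations, which are solved subject to convex bounds. No search over pole locations remains.

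## VII. Illustrative Example: Gaussian State Matrices

Let $G_n$ have independent real $N(0,1/n)$ entries, independent of $B,C,L$. Let $n_u$ be the number of eigenvalues of $A$ outside $\mathbb S$.

Let $d_{KY}$ be the largest $l$ such that the product of the $l$ largest eigenvalue moduli of $A$ is at least one. This is the integer part of the Kaplan–Yorke dimension of the map $x\mapsto Ax$.

**Theorem 7 (Gaussian systems).** *Fix $p$ and assume (G). The conclusions of Theorem 6 hold in both of the following cases, and the error terms below are in probability.*

*(i) In continuous time, let $A=G_n-bI$ with fixed real $b$. Then*
$$
\nu_c=\frac{\min(n,\,2n_u)}{p}+o(n).
$$
*Here $\kappa=1$ for $b\le0$ and $\kappa=0$ for $b\ge1$. In between, $\kappa=\frac2\pi\big(\arccos b-b\sqrt{1-b^2}\big)$.*

*(ii) In discrete time, let $A=\rho G_n$ with fixed $\rho>0$. Then*
$$
\nu_c=\frac{d_{KY}}{p}+o(n).
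$$
*Here $\kappa=0$ for $\rho\le1$ and $\kappa=1$ for $\rho\ge\sqrt{\mathrm e}$. In between, $\kappa\in(0,1)$ is determined by*
$$
\rho^2=\mathrm e\,(1-\kappa)^{(1-\kappa)/\kappa}. \tag{13}
$$

The proof occupies Sections VII-A to VII-D.

### A. Regularity

The eigenvalue distribution of $G_n$ converges to the uniform law on the unit disc. The following also hold with high probability.

- The norm of $G_n$ is at most $3$.
- Every disc of radius $r\le1$ contains at most $O(nr^2)+n^{2/3}$ eigenvalues, by the local circular law [20].
- For some constant $c$, all eigenvalue gaps are at least $n^{-c}$, and $\|V^{-1}\|\le n^c$ [21, Theorems 1.6 and 1.7].

Integrating the counting bound against $dr/r$ over $[n^{-c},t]$ bounds the expression in (R3) by $O(t^2+n^{-1/3}\log n)$.

Hence there are sets of matrices of high probability such that every sequence chosen from them satisfies (R1)–(R3). Theorem 6 applies by conditioning on $A$. It remains to compute $\kappa$.

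### B. A Reflection Bound

For $s\in\mathbb S$, let $s^*$ be its reflection in $\partial\mathbb S$. Define
$$
\mathcal G(s,\zeta)=\log\Big|\frac{\bar s+\zeta}{s-\zeta}\Big|\quad\text{or}\quad
\mathcal G(s,\zeta)=\log\Big|\frac{1-\bar s\zeta}{s-\zeta}\Big|
$$
for the half-plane and the disc, respectively. For $\zeta\in\mathbb S$ this is the Green function, and it changes sign when $\zeta$ is reflected. Write $\mathcal G^\tau(s)=\int\mathcal G(s,\zeta)\,d\tau(\zeta)$.

**Lemma 5 (Reflection bound).** *If $\mathcal G^\mu\le\mathcal G^\tau$ on $\mathbb S$ for a finite positive measure $\tau$ on $\mathbb S$, then $\kappa\ge1-|\tau|$.*

*Proof.* Let $\gamma$ be screened, with compact support in $\mathbb S$. The signed measure $\mu-\gamma-\sigma$ has total mass zero. For $s\in\operatorname{supp}\gamma$, condition (6) therefore gives
$$
0\le\phi(s^*)-\phi(s)=\mathcal G^\mu(s)-\mathcal G^\gamma(s)-\mathcal G^\sigma(s)\le\mathcal G^\mu(s)-\mathcal G^\gamma(s).
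$$
In the disc, the resulting inequality extends to $s=0$ by continuity.

Thus $\mathcal G^\gamma\le\mathcal G^\tau$ on $\operatorname{supp}\gamma$. The function $\mathcal G^\gamma$ is continuous, is harmonic off that support, and vanishes on the boundary. The maximum principle extends the inequality to all of $\mathbb S$.

Take a closed disc in $\mathbb S$ containing $\operatorname{supp}\gamma$. Its capacitary measure has Green potential equal to one on the disc and at most one elsewhere. Integrating the inequality against this measure gives $|\gamma|\le|\tau|$. ∎

### C. Continuous Time

Here $\mu$ is uniform on $|s+b|\le1$. For $b\ge1$ we have $\mu(\mathbb S)=1$, so $\kappa=0$. For $b\le0$, the reflection of $\mu|_{\mathbb S}$ is dominated by $\mu$. Then $\mathcal G^\mu\le0$, and $\kappa=1$.

Let $0<b<1$. Let $\mu_+$ be the part of $\mu$ in the right half-plane, and let $\mu_+^*\le\mu$ be its reflection. Put $\gamma=\mu-\mu_+-\mu_+^*$. Then $\mathcal G^\mu=\mathcal G^\gamma$, and Lemma 5 gives $\kappa\ge2|\mu_+|$.

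To see that $\gamma$ is screened, define
$$\phi_0(w)=\tfrac12(|w|^2-1)-\log|w|\quad\text{for }|w|\le1,$$
and $\phi_0=0$ elsewhere. This function is nonnegative and is $C^1$ away from $0$. Put
$$
\phi(s)=\phi_0\big(b+|\operatorname{Re}s|+\mathrm i\operatorname{Im}s\big).
$$
Then $\phi$ has compact support and vanishes on $\operatorname{supp}\gamma$.

Direct differentiation gives $\Delta\phi=\mu_++\mu_+^*-\sigma$. The measure $\sigma$ is carried by the points $\mathrm i\omega$ with $\omega^2\le1-b^2$, and has the nonnegative density
$$
\frac b\pi\Big(\frac1{b^2+\omega^2}-1\Big).
$$
Compact support of $\phi$ implies $|\sigma|=2|\mu_+|$ and gives the representation (6). Hence $\kappa=2|\mu_+|$. The area formula for a circular segment proves (i).

### D. Discrete Time

Here $\mu$ is uniform on $|s|\le\rho$, and
$$U^\mu(s)=\log\rho+\tfrac12\big(|s|^2/\rho^2-1\big)$$
on that disc. For $\rho\le1$ we have $\kappa=0$.

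For $1<\rho<\sqrt{\mathrm e}$, there is a unique $\rho_0\in(0,1)$ with
$$
\int_{|s|>\rho_0}\log|s|\,d\mu=0. \tag{14}
$$
Let $\gamma$ be the restriction of $\mu$ to $|s|\le\rho_0$. By rotational symmetry,
$$
U^{\mu-\gamma}(s)=\int\log\max(|s|,|\zeta|)\,d(\mu-\gamma)(\zeta)\ge(1-|\gamma|)\log^+|s|,
$$
with equality for $|s|\le\rho_0$. Thus $\gamma$ is screened by the uniform measure of mass $1-|\gamma|$ on the unit circle. For $\rho\ge\sqrt{\mathrm e}$, take $\gamma=0$.

In both cases $U^{\mu-\gamma}\ge0$ and $U^\gamma\ge|\gamma|\log|s|$. For $|s|\le1/\rho$, it follows that
$$
\mathcal G^\mu(s)=-U^\mu(s)\le|\gamma|\log(1/|s|).
$$
For $|s|=e^{-t}$ with $0<t\le\log\rho$, we have
$$\frac{\mathcal G^\mu(s)}{t}=\frac{\sinh 2t}{\rho^2t}-1.$$
This increases with $t$, so the bound $\mathcal G^\mu(s)\le|\gamma|\log(1/|s|)$ holds throughout $\mathbb S$. Lemma 5 with $\tau=|\gamma|\delta_0$ gives $\kappa=1-|\gamma|$. Substituting $\rho_0^2=(1-\kappa)\rho^2$ in (14) gives (13).

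Finally, fix $0<t<1$. The sum of the logarithms of the $\lfloor tn\rfloor$ largest eigenvalue moduli, divided by $n$, converges to the integral of $\log|s|$ over the outer annulus of $\mu$-mass $t$. This integral is positive for $t<\kappa$ and negative for $t>\kappa$. Hence $d_{KY}/n\to\kappa$, which proves (ii). ∎

### E. Interpretation

Take $p=1$ and $\rho^2=\mathrm e/2$ in discrete time, so that $\kappa=1/2$. A fraction $1-2/\mathrm e\approx0.264$ of the eigenvalues is unstable. The smallest stabilizing controller nevertheless has about $n/2$ states. The smallest stable functional observer has about $3n/4$ states, midway between $q_0\approx n/2$ and the Luenberger order $n-1$.

In continuous time, each unstable mode of a Gaussian system also forces the design to account for the stable mode at its mirror image. Once half of the modes are unstable, the Luenberger and Brasch–Pearson orders are optimal to leading order. Asking only for stability then saves just $o(n)$ states over arbitrary pole placement.

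## VIII. Discussion and Conclusion

### A. Discussion

The proofs explain the two formulas. The screened modes cost $1/(p+1)$ observer states each, which is the algebraic rate, and they cost no controller states. Every other mode costs $1/p$ states in either problem, which is the pole-placement rate. The number $\kappa$ is the smallest possible fraction of modes of the second kind. It does not depend on $p$.

The results concern leading order only, and no rate of convergence is obtained. They concern exact stability, with no claim about robustness margins or numerical conditioning. By transposition, the controller formula also holds for one output and $p$ inputs. The cases of several functionals, or of several inputs together with several outputs, are not treated here.

### B. Conclusion

Under (R1)–(R3) and (G), one invariant of the eigenvalue distribution determines the leading-order size of both the smallest stable single-functional observer and the smallest single-input stabilizer. It locates the observer minimum between the algebraic order $q_0$ and Luenberger's order. For Gaussian state matrices, it is the normalized Kaplan–Yorke dimension in discrete time and twice the unstable fraction, capped at one, in continuous time.

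## References

[1] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[2] T. E. Fortmann and D. Williamson, "Design of low-order observers for linear feedback control laws," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[3] J. R. Roman and T. E. Bullock, "Design of minimal order stable observers for linear functions of the state via realization theory," *IEEE Trans. Autom. Control*, vol. 20, 1975.

[4] M. Darouach, "Existence and design of functional observers for linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[5] F. Rotella and I. Zambettakis, "Minimal single linear functional observers for linear systems," *Automatica*, vol. 47, 2011.

[6] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[7] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Trans. Autom. Control*, vol. 41, 1996.

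[8] M. C. Smith, "On minimal order stabilization of single loop plants," *Systems Control Lett.*, vol. 7, 1986.

[9] Q.-G. Wang, T. H. Lee and J. B. He, "Towards minimal-order stabilizers for all-pole plants," *Systems Control Lett.*, vol. 31, 1997.

[10] T. Fernando, "A minimum-order functional observer beyond the Darouach and Luenberger constructions," arXiv:2609.33615, 2026.

[11] T. Fernando, "Complete characterization of minimum-order functional observers from Darouach to Luenberger," arXiv:2609.37992, 2026.

[12] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026. See also J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[13] J. L. Kaplan and J. A. Yorke, "Chaotic behavior of multidimensional difference equations," in *Lecture Notes in Mathematics*, vol. 730. Springer, 1979.

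[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[15] B. Gustafsson and M. Sakai, "Properties of some balayage operators, with applications to quadrature domains and moving boundary problems," *Nonlinear Anal.*, vol. 22, 1994.

[16] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[17] L. Hörmander, *Notions of Convexity*. Birkhäuser, 1994.

[18] L. Ambrosio, A. C. Ponce and R. Rodiac, "Critical weak-$L^p$ differentiability of singular integrals," *Rev. Mat. Iberoam.*, vol. 36, 2020; arXiv:1810.03924.

[19] M. Sodin, "Hahn decomposition for the Riesz charge of $\delta$-subharmonic functions," *Math. Scand.*, vol. 83, 1998.

[20] T. Tao and V. Vu, "Random matrices: universality of local spectral statistics of non-Hermitian matrices," *Ann. Probab.*, vol. 43, 2015.

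[21] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations," arXiv:2005.08930, 2020.
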